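# When Does SGD Make a Shallow Graph Transformer Generalize? A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Ma, Liu, Zhang and Chen (2024) state that a one-layer Graph Transformer trained by SGD reaches test hinge loss $2\epsilon_0+\epsilon$ when all but an $\epsilon_0$ fraction of the labels follow a neighborhood majority vote. We set out to simplify their proof and found that the theorem is false as stated. We construct connected graphs that meet its hypotheses and on which every label follows the vote, yet the trained model has loss at least $1/3-o(1)$. We then give a short proof of a corrected guarantee with the same network, update rule, loss bound and success probability. The correction requires a vote margin, a generic initial positional encoding and a restricted range of hyperparameters, and its constants are not explicit. It is therefore not the original theorem at full strength.

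## 1. Introduction

A Graph Transformer (GT) classifies a node by attending to other nodes, with a positional encoding (PE) that supplies graph distances. Li et al. (2024) analyze the training of a shallow GT on graphs whose labels come from a majority vote. Their main result, Theorem 4.4 of that paper, rests on a long joint induction over all trainable parameters. An attempt to shorten it raises two questions:

- *Do the stated hypotheses imply the stated loss bound?*
- *How much of the training dynamics must be tracked to prove a bound of this form?*

Our **contributions** are as follows.

**First, we disprove the theorem, so no proof at full strength exists.** A vote may be won by a single node. Detecting such a vote takes large weights, which SGD cannot build in the prescribed number of iterations.

**Second, we prove a corrected theorem without tracking the direction of any neuron, key or query.** Almost every PE already lets the attention output determine the vote. The rest of the proof compares SGD with one convex problem.

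**Third, we show that the failure comes from training.** Without any margin, a different rule finds weights with loss $2\epsilon_0+\epsilon$ from $O(\epsilon^{-2}\log N)$ labels.

## 2. Related Works

**Generalization of shallow Transformers.** The network and data model are those of Li et al. (2024), who build on the analysis of vision Transformers by Li et al. (2023). Luo et al. (2024) reuse the argument for hierarchical distances. We know of no independent proof or earlier correction.

**Linearized training.** Our positive result lies in the lazy regime (Jacot et al., 2018; Chizat et al., 2019), and its optimization tools are known. Counting the neurons that change activation follows Li and Liang (2018) and Du et al. (2019). The distance inequality for a linearized loss follows Cao and Gu (2019) and Ji and Telgarsky (2020). Comparing the last iterate with an earlier one follows Shamir and Zhang (2013). Interpolating after projection onto a line is a standard device; see Zhang et al. (2017).

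**Generic features.** Amir et al. (2023) obtain injective embeddings of multisets for almost all parameters of an analytic map. Lemma B.1 uses an elementary case of the same principle. Fu et al. (2023) study learning with frozen random attention in a different model.

## 3. Problem Formulation and Learning Algorithm

An undirected graph has node set $\mathcal V$ of size $N$. Node $n$ has a unit feature vector $x_n\in\mathbb R^d$ and a label $y_n\in\{\pm1\}$. For a nonempty aggregation set $\mathcal S\subseteq\mathcal V$, the network computes

$$
F(n,\mathcal S)=a^\top\mathrm{Relu}(W_OW_V\bar x),\qquad \bar x=\sum_{v\in\mathcal S}\alpha_vx_v,
$$

where $\alpha$ is the softmax over $\mathcal S$ of the scores

$$
\theta_v=x_v^\top W_K^\top W_Qx_n+b_{\min\{\mathrm{dist}(n,v),\,Z-1\}}.
$$

Here $W_O\in\mathbb R^{m\times m_b}$, $W_V\in\mathbb R^{m_b\times d}$ and $W_K,W_Q\in\mathbb R^{m_a\times d}$. The PE is $b=(b_0,\dots,b_{Z-1})$. With $\ell(t)=\max\{1-t,0\}$, the test loss of the parameters $\psi$ is

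$$
f(\psi)=\mathbb E\,\ell\big(y_nF(n,\mathcal T^n)\big),
$$

where $n$ is a uniform node and $\mathcal T^n$ is its aggregation set at test time.

Li et al. do not fix $\mathcal T^n$, so our counterexample allows any *distance-based* rule. This means that $\pi(\mathcal T^n)$ has the law of $\mathcal T^{n'}$ whenever a permutation $\pi$ satisfies $\mathrm{dist}(n',\pi v)=\mathrm{dist}(n,v)$ for all $v$. Examples are the whole graph, the nodes at given distances, and uniform samples of either.

**Training Algorithm.** The entries of $a$ are independent, uniform on $\{\pm m^{-1/2}\}$, and never updated. The entries of $W_O^{(0)}$ are independent $\mathcal N(0,\xi^2)$ variables. SGD takes $T$ steps of size $\eta$ on $(W_O,W_V,W_K,W_Q,b)$ and returns the last iterate $\psi^{(T)}$. Each step averages the gradient over $B$ nodes of the labeled set $\mathcal L$, each with an aggregation set sampled uniformly from $\mathcal V$. Li et al. take $b^{(0)}=0$.

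## 4. Theoretical Results

### 4.1 Theoretical Insights

**(P1) Attention cannot amplify a near tie.** Nodes with the same feature and distance receive the same score. One deciding node among many identical ones therefore gets little weight, whatever the attention parameters are.

**(P2) The PE does not have to favor the correct distance.** Two samples with opposite votes have the same attention output only if $(e^{b_z})_z$ is a zero of a nonzero polynomial.

### 4.2 Data Model Assumptions

We recall the model of Li et al. Every feature is one of $M$ patterns $\mu_1,\dots,\mu_M$, and $\mathcal D_j$ is the set of nodes with pattern $\mu_j$. The patterns $\mu_1$ and $\mu_2$ stand for the labels $+1$ and $-1$. Together they occupy a constant fraction $\gamma_d$ of the nodes. The two classes differ in size by $O(\sqrt N)$.

Let $\mathcal N_z^n$ be the set of nodes at distance $z$ from $n$, and put

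$$
\Delta_n(z)=y_n\big(|\mathcal D_1\cap\mathcal N_z^n|-|\mathcal D_2\cap\mathcal N_z^n|\big).
$$

The *core distance* $z_m$ maximizes $\sum_n\Delta_n(z)$ over $1\le z\le Z-1$. The *confusion ratio* $\epsilon_{\mathcal S}$ is the share of sampled votes at distance $z_m$ that oppose the label, averaged over labeled nodes outside $\mathcal D_1\cup\mathcal D_2$.

**Assumption 1 (vote).** At least $(1-\epsilon_0)N$ nodes have $\Delta_n(z_m)>0$, and every node has $|\mathcal N_{z_m}^n|\ge N/\mathrm{poly}(Z)$.

**Assumption 2 (initial model).** The matrices $W_V^{(0)},W_K^{(0)},W_Q^{(0)}$ have operator norm at most $1$. The vectors $W_V^{(0)}\mu_j$ lie within $\sigma=O(1/M)$ of an orthonormal system. The keys and queries of the patterns lie within $\delta<1/2$ of two orthonormal systems that share their first two vectors.

We use the bound on $\sigma$ in the form $\sigma\le 1/(2\sqrt M)$.

### 4.3 Main Theoretical Results

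**Claim** (Li et al., 2024, Theorem 4.4). *Let Assumptions 1 and 2 hold, with $\epsilon_0,\epsilon_{\mathcal S}\in(0,1/2)$ and $\epsilon\in(0,1)$. Suppose that $m\ge\Omega(M^2\log N)$, $B\ge\Omega(\epsilon^{-2}\log N)$, the sampled sets have size $\Omega(1)$, and*

$$
T=\Theta\big(\eta^{-1/2}(1-2\epsilon_0)^{-1/2}(1-\delta)^{-1/2}\big),
$$

$$
|\mathcal L|\ge\max\left\{\Omega\left(\frac{(1+\max_n|\mathcal N^n_{z_m}|^2)\log N}{(1-2\epsilon_{\mathcal S}(1-\gamma_d)-\sigma)^2}\right),\,BT\right\}.\tag{1}
$$

*Then $f(\psi^{(T)})\le2\epsilon_0+\epsilon$ with probability at least $0.99$.*

**Theorem 4.1 (Lower bound).** *Let $q\ge3$ be odd, $k\ge1$ and $Z\ge3$. There is a connected graph with $N=6qk$, $M=3$, $\gamma_d=1/3$, $z_m=1$ and classes of equal size, in which every node satisfies $\Delta_n(1)>0$ and $q\le|\mathcal N_1^n|\le6q$. On this graph, under Assumption 2,*

$$
f(\psi^{(T)})\ \ge\ \frac13-\frac{2}{3q}(1+\eta)^{2T}\big(1+\|W_O^{(0)}\|\big)^2.\tag{2}
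$$

*This holds for every $\eta$, $T$ and $b^{(0)}$, all batches and training samples, and every distance-based test rule.*

**Corollary 4.2.** *The Claim is false, whatever its hidden constants. Its hypotheses can be met with $\epsilon_0=\epsilon=0.01$ while $f(\psi^{(T)})\ge1/3-o(1)$ with probability $1-o(1)$ as $N\to\infty$.*

**Remark 1 (Bounded $Z$).** Since $|\mathcal L|\le N$, Assumption 1 and (1) force $\mathrm{poly}(Z)^2\ge\Omega(N\log N)$. For bounded $Z$ and large $N$, the Claim is therefore vacuous. If the first term of (1) is deleted to remove this conflict, Theorem 4.1 with $k=2$ and $Z=3$ refutes the resulting statement.

**Remark 2 (A gap in the original proof).** Appendix C of Li et al. bounds from below the contribution of the neurons that favor the correct class. It then bounds the opposing contribution only by a constant multiple of the favorable one. This gives no positive lower bound on their difference.

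For the corrected theorem, we exclude near ties and specify the sampling.

**Assumption 3 (margin).** We have $z_m\le Z-2$, so the core distance has its own PE entry. For some $\rho\in(0,\gamma_d]$, at least $(1-\epsilon_0)N$ nodes have $\Delta_n(z_m)\ge\rho N$, and $\big||\mathcal D_1|-|\mathcal D_2|\big|\le\rho N/2$.

**Assumption 4 (sampling).** The $BT$ labeled nodes are independent uniform draws, each used once. Every aggregation set, in training and in testing, is an independent uniform $s$-element subset of $\mathcal V$.

**Theorem 4.3 (Corrected guarantee).** *Let Assumptions 2–4 hold. Fix $M$, $Z$, $\xi>0$, $\epsilon\in(0,1)$, the initial scores $A_{ij}=\mu_j^\top W_K^{(0)\top}W_Q^{(0)}\mu_i$, and an integer*

$$
s\ge512(\gamma_d\rho)^{-2}\log(32/\epsilon).
$$

*For Lebesgue-almost every $b^{(0)}\in\mathbb R^Z$ there are constants $\tau,C>0$, depending only on $(M,Z,\xi,\epsilon,A,s,b^{(0)})$, with the following property. If*

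$$
m,B,T\ge C,\qquad m_b\ge Cm,\qquad \tau\le\eta T\xi^2m_b\le2\tau,\tag{3}
$$

*then $f(\psi^{(T)})\le2\epsilon_0+\epsilon$ with probability at least $0.99$.*

**Remark 3 (Comparison with the Claim).** All five parameter blocks are trained with one step size, $z_m$ is unknown to the learner, and $b^{(0)}$ can be arbitrarily close to zero. For large $N$, the Claim's conditions on $m$ and $B$ imply ours. Its count $T=\Theta(\eta^{-1/2})$ is also admissible: take $\eta$ below a small constant times $m^{-2}$, and $m_b=\lceil\tau/(\xi^2\eta T)\rceil$. The first term of (1) is not needed.

### 4.4 Does the Network Fail, or Its Training?

Near ties do not prevent the network from representing the labels or a learner from finding suitable weights.

**Proposition 4.4.** *Let Assumptions 1 and 2 hold, with $z_m\le Z-2$, $m\ge12$ and $\mathcal T^n=\mathcal V$. From $\lceil8\epsilon^{-2}\log(400N)\rceil$ independent uniform labeled nodes, one can compute parameters with $f(\psi)\le2\epsilon_0+\epsilon$, with probability at least $0.99$.*

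### 4.5 Proof Sketch

For Theorem 4.1, we pair nodes of opposite labels whose attention outputs differ by $O(1/q)$. Separating them requires $\|W_O\|\|W_V\|=\Omega(q)$, while an SGD step multiplies $\|W_O\|+\|W_V\|$ by at most $1+\eta$.

For Theorem 4.3, the initial attention output takes finitely many values. For a generic PE, some function of that output has error at most $\epsilon_0+\epsilon/4$ (Lemma B.1). The network linearized in $W_V$ represents this function (Lemmas B.2 and B.3), and the linearization stays accurate throughout training (Lemma B.4). One convexity inequality, summed twice, then bounds the loss of the last iterate.

## 5. Conclusion, Limitation, and Future Work

The main theorem of Li et al. fails on near ties. With a margin and a generic PE, its loss bound has a short proof.

The corrected theorem fixes $M$, $Z$ and $s$, needs a wide value layer, and does not estimate $C$. It does not show that attention becomes sparse or that the PE finds the core distance, since both barely move under (3). We leave open which assumptions give the same loss bound for SGD started at exactly $b^{(0)}=0$.

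# APPENDIX

## A. Preliminaries

We use two published concentration bounds.

- **Hoeffding (1963).** In a uniform sample of size $s$, with or without replacement, the frequency of a fixed set deviates from its mean by $t$ or more with probability at most $2e^{-2st^2}$.
- **Vershynin (2010, Corollary 5.35).** For $m\le m_b$, all $m$ singular values of a standard Gaussian $m\times m_b$ matrix lie within $\sqrt m+t$ of $\sqrt{m_b}$, with probability at least $1-2e^{-t^2/2}$.

**Gradients.** Write $o=W_OW_V\bar x$ for the preactivations, and let $\tilde a_i=a_i\mathbb 1[o_i\ge0]$. Then $\|\tilde a\|\le1$, $\|\bar x\|\le1$, $F=\tilde a^\top o$, and

$$
\nabla_{W_O}F=\tilde a(W_V\bar x)^\top,\qquad
\nabla_{W_V}F=W_O^\top\tilde a\,\bar x^\top,\qquad
\frac{\partial F}{\partial\theta_v}=\alpha_v\tilde a^\top W_OW_V(x_v-\bar x).\tag{4}
$$

The gradients of the loss carry the extra factor $y\ell'(yF)\in[-1,1]$, where $\ell'$ is a subgradient.

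**Profiles.** An *example* is a pair $(n,\mathcal S)$ with $|\mathcal S|=s$. Its *type* is $(i,c)$, where $x_n=\mu_i$ and $c_{zj}$ counts the nodes of $\mathcal S\cap\mathcal D_j$ at truncated distance $z$ from $n$. Its *profile* $h\in\mathbb R^M$ lists the initial attention mass on each pattern:

$$
h_j=\frac{e^{A_{ij}}P_j(w)}{\sum_le^{A_{il}}P_l(w)},\qquad P_j(w)=\sum_zc_{zj}w_z,\qquad w_z=e^{b_z^{(0)}}.
$$

Let $\mathcal H$ be the set of profiles of all possible types. It is finite and does not depend on the graph. The initial aggregate is $\bar x_0=\sum_jh_j\mu_j$, so the initial output $F_0$ is a function of $h$.

**Rescaling.** A subscript $t$ denotes evaluation at iteration $t$. Put

$$
\lambda=\xi\sqrt{m_b},\qquad G=W_O^{(0)}/\lambda,\qquad Y_t=\lambda\big(W_V^{(t)}-W_V^{(0)}\big),\qquad \Phi_t=\lambda^{-1}\nabla_{W_V}F_t.
$$

Let $E=W_V^{(0)}(\mu_1,\dots,\mu_M)$. Its singular values lie in $[1/2,3/2]$, because $\sigma\sqrt M\le1/2$. The rows $u_i$ of $W_O^{(0)}E$ are independent $\mathcal N(0,\xi^2E^\top E)$ vectors, and $o_{0,i}=u_i^\top h$.

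In the lemmas and the proof of Theorem 4.3, constants in $O(\cdot)$ depend only on $(M,Z,\xi,\epsilon,A,s,b^{(0)})$ and $\tau$. The symbol $o(1)$ denotes a bound that tends to zero as $C\to\infty$ in (3), uniformly in everything else.

## B. Key Lemmas and Proof of the Main Theorems

The following lemmas are in the setting of Theorem 4.3 and are proved in Appendix C. The counterexample does not use them.

**Lemma B.1.** *For almost every $b^{(0)}$ there is $\chi:\mathcal H\to\{\pm1\}$ with $\Pr(\chi(h)\ne y_n)\le\epsilon_0+\epsilon/4$. The exceptional null set does not depend on the graph.*

**Lemma B.2.** *There are an ordering $h^1,\dots,h^K$ of $\mathcal H$ and a constant $p>0$ such that the following hold with probability at least $0.997-o(1)$. None of the constants depends on $\tau$.*

1. *The singular values of $G$ lie in $[1/2,2]$.*
2. *We have $\sum_i\|u_i\|^2=O(m)$ and $\max_{h}|F_0(h)|=O(1)$. Only $O(m^{2/3})$ pairs $(i,h)$ satisfy $|u_i^\top h|\le m^{-1/3}$.*
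3. *For each $k\le K$, the set $I_k=\{i: u_i^\top h^l<0\text{ for }l<k,\ u_i^\top h^l>0\text{ for }l\ge k\}$ has at least $pm/2$ elements.*

**Lemma B.3.** *There is a constant $R>0$, independent of $\tau$, such that on the event of Lemma B.2 every $\chi:\mathcal H\to\{\pm1\}$ has a matrix $Y^*$ with $\|Y^*\|_F\le R$ and*

$$
F_0+\langle\Phi_0,Y^*\rangle=\chi(h)\quad\text{on every example.}
$$

**Lemma B.4.** *On the event of Lemma B.2, for every sequence of batches, every $t\le T$ and every example,*

$$
\|Y_t\|_F\le6\tau,\qquad\|\Phi_t\|_F\le3,\qquad\|\Phi_t-\Phi_0\|_F=o(1),\qquad F_t=F_0+\langle\Phi_0,Y_t\rangle+o(1).
$$

### Proof of Theorem 4.1

*The graph.* A block has six groups $\mathcal K_\pm,\mathcal A_\pm,\mathcal R_\pm$ of $q$ nodes each. The subscript of a group is the label of its nodes.

- $\mathcal K_+$ is a clique with pattern $\mu_1$, and $\mathcal K_-$ is a clique with pattern $\mu_2$. Choose subsets $\mathcal K'_\pm\subset\mathcal K_\pm$ of size $(q-1)/2$ and nodes $v_\pm\in\mathcal K_\pm\setminus\mathcal K'_\pm$.
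- The other $4q$ nodes have pattern $\mu_3$ and form one clique.
- Each node of $\mathcal A_\pm$ is joined to all of $\mathcal K_\pm$.
- Each node of $\mathcal R_\pm$ is joined to $\mathcal K'_+\cup\mathcal K'_-\cup\{v_\pm\}$.

Arrange $k$ blocks in a row. In each block, call one node of $\mathcal A_+$ and one node of $\mathcal A_-$ its ports. Join both ports to both ports of the next block.

All degrees lie between $2q-1$ and $5q+3\le6q$. The margin $\Delta_n(1)$ equals $q-1$ on $\mathcal K_\pm$, $q$ on $\mathcal A_\pm$, and $1$ on $\mathcal R_\pm$.

Seen from outside a block, its two ports are equally far away, and all of $\mathcal K_+\cup\mathcal K_-$ lies one step farther. Other blocks therefore contribute zero to every margin. A $\mu_3$ node is within distance $2$ of its whole block, so $\Delta_n(2)=-\Delta_n(1)$ and its later margins vanish. A node of $\mathcal K_\pm$ is within distance $1$ of all supporting votes in its block. Thus $\Delta_n(z)\le0$ for all $n$ and all $z\ge2$, and $z_m=1$.

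*Near ties have close outputs.* Take $n\in\mathcal R_+$ and $n'\in\mathcal R_-$ in one block. The permutation $\pi=(n\ n')(v_+\ v_-)$ satisfies $\mathrm{dist}(n',\pi v)=\mathrm{dist}(n,v)$ for all $v$. We may therefore couple the test sets by $\mathcal T^{n'}=\pi(\mathcal T^n)$.

Let $\beta$ and $\beta'$ be the attention masses that $n$ and $n'$ put on $\{v_+,v_-\}$. Outside this pair, corresponding nodes have equal features and scores. Their normalized weighted averages are thus the same vector $x^\circ$, which we take to be $0$ if there are no such nodes. Hence

$$
\|\bar x-\bar x'\|\le\|\bar x-x^\circ\|+\|\bar x'-x^\circ\|\le2\beta+2\beta'.
$$

Seen from $n$ or from $n'$, each of $v_+,v_-$ belongs to a set of $(q+1)/2$ nodes with the same pattern and distance. These nodes have equal expected attention weights, each at most $2/q$. So $\mathbb E\beta,\mathbb E\beta'\le4/q$, and $\mathbb E\|\bar x-\bar x'\|\le16/q$.

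The two outputs $F,F'$ satisfy

$$
\ell(F)+\ell(-F')\ge2-(F-F')\ge2-\|W_O\|\|W_V\|\|\bar x-\bar x'\|.
$$

Such pairs partition one third of each block. Therefore, for all parameters,

$$
f(\psi)\ge\frac13-\frac{8}{3q}\|W_O\|\|W_V\|.\tag{5}
$$

*The weights grow slowly.* By (4), one step changes $W_O$ by at most $\eta\|W_V\|$ and $W_V$ by at most $\eta\|W_O\|$ in norm. Hence

$$
\|W_O^{(T)}\|+\|W_V^{(T)}\|\le(1+\eta)^T\big(1+\|W_O^{(0)}\|\big).
$$

The product of two numbers is at most a quarter of their squared sum, so (5) gives (2). ∎

### Proof of Corollary 4.2

Take $k=2q^2$ and $Z=6k$, so that $N=12q^3$, and let $q\to\infty$. Then $|\mathcal N_1^n|\ge q=N/Z$, so Assumption 1 holds for every $\epsilon_0>0$. Naming the nodes by a random permutation makes the pairs $(x_n,y_n)$ identically distributed, as Li et al. require.

Let the patterns be the standard basis of $\mathbb R^3$. Let $W_V^{(0)}$ and $W_K^{(0)}=W_Q^{(0)}$ be isometric embeddings. Assumption 2 then holds with $\sigma=\delta=0$.

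Let $\mathcal L$ consist of half the blocks. The opposing share of the vote is $0$ on $\mathcal A_\pm$ and $(q-1)/(2q)$ on $\mathcal R_\pm$. A uniform sample that contains a vote has the same expected share, so $\epsilon_{\mathcal S}=(q-1)/(4q)\in(0,1/4)$. The first term of (1) is $O(N^{2/3}\log N)$.

Take $B=\Theta(\epsilon^{-2}\log N)$, any $\eta\ge1/N$, and the prescribed $T$, which is at most $c\eta^{-1/2}$ for a constant $c$. Then $BT=O(\sqrt N\log N)$, so $|\mathcal L|=N/2$ satisfies (1). Finally, take any admissible widths and any $\xi$ with $\xi^2mm_b=o(N^{1/3})$. One choice is $m=\Theta(\log N)$ with $\xi$ and $m_b$ constant.

All hypotheses of the Claim now hold. Since $\log(1+\eta)\le\sqrt\eta$ for every $\eta>0$, we have $(1+\eta)^{2T}\le e^{2c}$. Also $\mathbb E\|W_O^{(0)}\|_F^2=\xi^2mm_b=o(q)$. Markov's inequality and (2) give $f(\psi^{(T)})\ge1/3-o(1)$ with probability $1-o(1)$, whereas the Claim asserts $f(\psi^{(T)})\le0.03$.

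Since (5) holds block by block, the conclusion is the same if only unlabeled nodes are tested. ∎

### Proof of Theorem 4.3

Take $\chi$ from Lemma B.1 and $R$ from Lemma B.3, and set $\tau=2R^2/\epsilon$. Condition on an initialization in the event of Lemma B.2. Define

$$
L(Y)=\mathbb E\,\ell\big(y(F_0+\langle\Phi_0,Y\rangle)\big),
$$

where the expectation is over a fresh example. The function $L$ is $2$-Lipschitz. Lemmas B.1, B.3 and B.4 give

$$
L(Y^*)\le2\epsilon_0+\epsilon/2,\qquad f(\psi^{(T)})=L(Y_T)+o(1).\tag{6}
$$

Put $\kappa=\eta\lambda^2$, so that $\tau\le\kappa T\le2\tau$. The update of $W_V$ reads $Y_{t+1}=Y_t-\kappa g_t$, where $g_t$ is the batch mean of $y\ell'(yF_t)\Phi_t$. Let $\bar g_t$ be its expectation given the past. The batch consists of independent fresh examples, so

$$
\|g_t\|_F\le3,\qquad \mathbb E\|g_t-\bar g_t\|_F\le3/\sqrt B.
$$

Let $\|Y\|_F\le R':=R+6\tau$. Convexity of $\ell$, followed by Lemma B.4, gives

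$$
\langle\bar g_t,Y_t-Y\rangle\ \ge\ \mathbb E\,\ell(yF_t)-\mathbb E\,\ell\big(y(F_t+\langle\Phi_t,Y-Y_t\rangle)\big)\ \ge\ L(Y_t)-L(Y)-o(1).
$$

Expanding the square, we obtain, simultaneously for all such $Y$,

$$
\|Y_{t+1}-Y\|_F^2\le\|Y_t-Y\|_F^2-2\kappa\big(L(Y_t)-L(Y)\big)+r_t,\tag{7}
$$

where $r_t=9\kappa^2+4\kappa R'\|g_t-\bar g_t\|_F+\kappa\,o(1)$ is nonnegative and does not depend on $Y$. By Markov's inequality, with probability at least $0.999$,

$$
\sum_{t<T}r_t=O(1/T)+O(1/\sqrt B)+o(1)=o(1).
$$

Let $t_0$ minimize $L(Y_t)$ over $0\le t<T$. Summing (7) over this range with $Y=Y^*$, and using $Y_0=0$, gives

$$
L(Y_{t_0})\le L(Y^*)+\frac{R^2+o(1)}{2\tau}=L(Y^*)+\frac\epsilon4+o(1).
$$

Next sum (7) over $t_0\le t<T$ with $Y=Y_{t_0}$. Every difference $L(Y_t)-L(Y_{t_0})$ is nonnegative, so $\|Y_T-Y_{t_0}\|_F^2=o(1)$. Hence $L(Y_T)\le L(Y_{t_0})+o(1)$, and (6) yields

$$
f(\psi^{(T)})\le2\epsilon_0+3\epsilon/4+o(1).
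$$

The total failure probability is at most $0.004+o(1)$. A sufficiently large $C$ completes the proof. ∎

### Proof of Proposition 4.4

Among the distances $1\le z\le\min\{Z-2,N\}$, choose $\hat z$ to minimize the fraction of labeled nodes with $\Delta_n(z)\le0$. By Hoeffding's inequality and a union bound, all these fractions are within $\epsilon/4$ of their means with probability at least $0.995$. In that case, at most an $\epsilon_0+\epsilon/2$ fraction of all nodes have $\Delta_n(\hat z)\le0$.

Keep $W_V=W_V^{(0)}$. Set $W_K=W_Q=0$ and $b_{\hat z}=\log(2N)$, with the other entries of $b$ zero. Let $h$ be the resulting attention masses on the patterns, and put $t=2N(h_1-h_2)$. If $\Delta_n(\hat z)\ge1$, then

$$
y_nt\ge2N\cdot\frac{2N-N}{2N^2}=1.
$$

Since $E$ has full column rank, a row of $W_O$ can compute any linear form in $h$, including $\sum_jh_j=1$. One positive and two negative neurons therefore give

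$$
F=\mathrm{Relu}(t+1)-\mathrm{Relu}(t-1)-\mathrm{Relu}(1),
$$

with the other rows set to zero. The vector $a$ supplies these signs except with probability $(m+2)2^{-m}<0.005$. This $F$ is $t$ clipped to $[-1,1]$. Its loss is $0$ when $\Delta_n(\hat z)\ge1$ and at most $2$ otherwise. ∎

## C. Proofs of the Lemmas

### Proof of Lemma B.1

Let $\mathbf e\in\mathbb R^Z$ be the indicator of $z_m$, and let $\mathbf 1$ be the all-ones vector. For a type, define

$$
D=P_1(\mathbf e)P_2(\mathbf 1)-P_2(\mathbf e)P_1(\mathbf 1).
$$

*Opposite signs of $D$ give different profiles.* Take types $(i,c)$ and $(i',c')$ with $D>0>D'$. If their profiles agree, then $h_1h_2'=h_2h_1'$, so $w$ is a zero of

$$
Q=e^{A_{i1}+A_{i'2}}P_1P_2'-e^{A_{i2}+A_{i'1}}P_2P_1'.
$$

Since $D,D'\ne0$, none of the four linear forms is zero, so each is positive at $\mathbf 1$. Normalize each to equal $1$ there. This writes $Q=\beta\,p_1p_2'-\beta'p_2p_1'$, with $\beta,\beta'>0$ and

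$$
p_1(\mathbf e)>p_2(\mathbf e)\ge0,\qquad p_2'(\mathbf e)>p_1'(\mathbf e)\ge0.
$$

If $\beta\ne\beta'$, then $Q(\mathbf 1)\ne0$. If $\beta=\beta'$, then $Q(\mathbf e)>0$. So $Q$ is a nonzero polynomial, and $Q(w)=0$ only for a null set of $b^{(0)}$.

Discard these null sets for the finitely many pairs of types and values of $z_m$. We can then define $\chi$ so that $\chi(h)=\mathrm{sign}(D)$ whenever $D\ne0$.

*The sign of $D$ predicts the label.* Fix $n$ with $\Delta_n(z_m)\ge\rho N$. For $j=1,2$, put $\nu_j=|\mathcal D_j|/N$ and $\nu_j^n=|\mathcal D_j\cap\mathcal N_{z_m}^n|/N$. Assumption 3 gives $\nu_2\ge\gamma_d/4$. Since $\nu_2^n\le\nu_2$,

$$
y_n(\nu_1^n\nu_2-\nu_2^n\nu_1)=\nu_2\,y_n(\nu_1^n-\nu_2^n)+y_n\nu_2^n(\nu_2-\nu_1)\ge\frac{\nu_2\rho}{2}\ge\frac{\gamma_d\rho}{8}.
$$

Replacing the four fractions on the left by their sample frequencies gives $y_nD/s^2$. By Hoeffding's inequality, all four sampling errors are less than $\gamma_d\rho/32$, except with probability at most

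$$
8\exp(-s\gamma_d^2\rho^2/512)\le\epsilon/4.
$$

When they are, the expression changes by less than $\gamma_d\rho/8$, so $y_nD>0$. The nodes without the margin add at most $\epsilon_0$ to the error probability. ∎

### Proof of Lemma B.2

Part 1 is the singular value bound of Appendix A, with $t=\sqrt{m_b}/4$ and $m_b\ge16m$.

For part 2, the Gaussian $u_i^\top h$ has standard deviation $\xi\|Eh\|\in[\xi/(2\sqrt M),\xi]$. The signs in $a$ are independent of each other and of the $u_i$. Therefore

$$
\mathbb E\|u_i\|^2\le M\xi^2,\qquad \mathbb EF_0(h)^2\le\xi^2,\qquad \Pr\big(|u_i^\top h|\le m^{-1/3}\big)=O(m^{-1/3}).
$$

Sum these over $i$, over $h$, and over $(i,h)$, respectively. Apply Markov's inequality to each sum with failure probability $0.001$.

For part 3, choose $u\in\mathbb R^M$ whose inner products with the profiles are distinct, and order $\mathcal H$ by increasing inner product. The sign conditions defining $I_k$ describe an open cone. Since every profile has coordinate sum $1$, this cone contains $u-t\mathbf 1$ for a suitable $t$, so it is nonempty.

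The covariance of $u_i$ has eigenvalues in $[\xi^2/4,9\xi^2/4]$. Its density is therefore at least $3^{-M}$ times that of $\mathcal N(0,\xi^2I/4)$. Each of the $K$ cones thus has probability at least some $p>0$ that does not depend on $E$. By Chebyshev's inequality, $|I_k|\ge pm/2$ for all $k$ with probability $1-O(1/m)$. ∎

### Proof of Lemma B.3

Choose $\beta_1,\dots,\beta_K$ so that $\sum_{k\le l}\beta_k=\chi(h^l)-F_0(h^l)$ for every $l$. By Lemma B.2, each $\beta_k$ is $O(1)$.

The sets $I_k$ are disjoint. Define $v\in\mathbb R^m$ by $v_i=\beta_k/(a_i|I_k|)$ for $i\in I_k$, and $v_i=0$ elsewhere. Then

$$
\|v\|^2=\sum_k\frac{m\beta_k^2}{|I_k|}=O(1).
$$

A neuron in $I_k$ is initially active on $h^l$ exactly when $k\le l$. Hence $\tilde a_0^\top v=\chi(h)-F_0(h)$ on every example.

Let $\omega=W_V^{(0)\top}E(E^\top E)^{-1}\mathbf 1$. Then $\|\omega\|\le2\sqrt M$ and $\omega^\top\mu_j=1$ for all $j$, so $\omega^\top\bar x_0=1$. Put

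$$
Y^*=G^\top(GG^\top)^{-1}v\,\omega^\top.
$$

Its Frobenius norm is at most $4\sqrt M\|v\|$, which is bounded independently of $\tau$ and $\chi$. Finally, $\langle\Phi_0,Y^*\rangle=\tilde a_0^\top GY^*\bar x_0=\tilde a_0^\top v$. ∎

### Proof of Lemma B.4

*The parameters move little.* By (3), $\eta T\le2\tau/\lambda^2$ and $m/\lambda^2=o(1)$. We show by induction that $\|W_O\|\le3\lambda$ and $\|W_V\|,\|W_K\|,\|W_Q\|\le2$ throughout training.

Suppose these bounds hold before step $t$. Summing the first two gradients in (4) gives

$$
\|W_O^{(t)}-W_O^{(0)}\|=O(\lambda^{-2}),\qquad\|Y_t\|_F\le6\tau.
$$

Thus $U_t=W_O^{(t)}W_V^{(t)}$ satisfies

$$
U_t=U_0+GY_t+O(\lambda^{-2})\tag{8}
$$

in operator norm. By Lemma B.2, $\max_j\|U_t\mu_j\|=O(\sqrt m)$, and the same bound holds at earlier steps.

The third formula in (4) now gives $\sum_v|\partial F/\partial\theta_v|=O(\sqrt m)$. Each score has gradient of norm at most $3$ in $(W_K,W_Q,b)$. These parameters have therefore moved by $O(\sqrt m/\lambda^2)$ in total. Every parameter block has moved by $o(1)$, which closes the induction and gives $\|\Phi_t\|_F\le3$.

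*The preactivations are nearly linear in $Y_t$.* Every score has changed by $O(\sqrt m/\lambda^2)$. Each attention weight has therefore changed by a factor $1+O(\sqrt m/\lambda^2)$. It follows that $\|U_t(\bar x_t-\bar x_0)\|=O(m/\lambda^2)=o(1)$. Together with (8), this gives

$$
\|o_t-o_0-GY_t\bar x_0\|=o(1),\qquad\|o_t-o_0\|=O(1).\tag{9}
$$

*Few neurons change activation.* Let $J$ be the set of neurons whose activation on the example differs at times $0$ and $t$. For $i\in J$, both $|o_{0,i}|$ and $|o_{t,i}|$ are at most $|o_{t,i}-o_{0,i}|$.

By Lemma B.2, only $O(m^{2/3})$ indices have $|o_{0,i}|\le m^{-1/3}$. By (9), only $O(m^{2/3})$ indices have $|o_{t,i}-o_{0,i}|>m^{-1/3}$. Hence $|J|=O(m^{2/3})$, and

$$
\|\tilde a_t-\tilde a_0\|=\sqrt{|J|/m}=o(1).
$$

Each of the three factors of $\Phi_t=(W_O^{(t)}/\lambda)^\top\tilde a_t\bar x_t^\top$ is bounded and has changed by $o(1)$. So $\|\Phi_t-\Phi_0\|_F=o(1)$. By Cauchy–Schwarz on $J$,

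$$
|(\tilde a_t-\tilde a_0)^\top o_t|\le\sqrt{|J|/m}\;\|o_t-o_0\|=o(1).
$$

Combining this with (9), we conclude that

$$
F_t=\tilde a_t^\top o_t=\tilde a_0^\top\big(o_0+GY_t\bar x_0\big)+o(1)=F_0+\langle\Phi_0,Y_t\rangle+o(1).\qquad∎
$$
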